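\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\DeclareMathOperator{\Grad}{grad}
\newcommand{\arc}{{\mathrm{Arc}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Direct Proof of Synchronization of Identical Kuramoto Oscillators on Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Identical all-to-all coupled phase oscillators with positive coupling strength are considered, for coupling functions $\sum_{l=1}^L\alpha_l\sin(lx+\beta_l)$ with $\alpha_l>0$ and $\lvert\beta_l\rvert<\pi/2$. A theorem of Tripathi et al.\ states that these oscillators synchronize on an explicit arc if a certain semidefinite program is feasible. We give a short proof that compares the phase differences with a decaying exponential and uses only a sum-to-product formula. The proof does not need the feasibility hypothesis. It gives exponential phase synchronization, with an explicit rate, for all initial conditions lying on an arc shorter than $\min_l(\pi-2\lvert\beta_l\rvert)/l$.
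\end{abstract}
\vspace{10pt}

\section{Introduction}\label{sec:intro}

The study of synchronization goes back to the pendulum clocks of Huygens, and it now covers systems as different as firefly swarms, neurons, Josephson junctions and power grids~\cite{pikovsky,dorfler2014}. In each of them, one would like to know from which initial states a common rhythm emerges. We refer to~\cite{dorfler2014} for a review of this question for networks of phase oscillators.

For the Kuramoto model~\cite{kuramoto} with identical oscillators, a classical answer is that phases starting in an open half-circle synchronize. This can be shown by checking that the shortest arc containing all phases contracts~\cite{lin2007,ha2010,dorfler2011}. Estimates of the same kind for a single harmonic with a phase lag were developed in~\cite{ha2014,ha2018}. Recently, Tripathi, Kudeyt, G\"{o}k\c{c}en, \c{S}ahin and Karabacak~\cite{tripathi} treated finitely many harmonics, each with its own phase lag. Their main result~\cite[Theorem~2]{tripathi} derives local phase synchronization on an arc from a semidefinite programming (SDP) certificate. Their argument shows that the order of the oscillators is preserved and that certain arcs are forward-invariant. It then passes to a phase-difference system, converts Gram matrices into a Lyapunov-like function by trace parametrization, and applies LaSalle's invariance principle. We know of no other proof of this theorem.

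In this work, we prove it in a single step: for a suitable $\lambda>0$, there is no first time at which a phase difference reaches $a\,\mathrm{e}^{-\lambda t}$. This replaces all of the stages above. It also gives more for the same model (identical oscillators, positive all-to-all coupling, positive amplitudes, and phase lags in $(-\pi/2,\pi/2)$): no certificate is required, the arc is at least as long, and the convergence is exponential. The ingredients are not ours. Arc contraction comes from the works cited above, and we claim no novelty for a single harmonic. The first-contact argument is standard for differential inequalities~\cite{walter}. The trigonometric identity and the bound on the argument of its cosine factor already occur in the proof of~\cite[Theorem~1]{tripathi}, where they are used only for invariance. Our observation is that they suffice for the whole theorem.

The remaining sections are arranged as follows. Sect.~\ref{sec:notation} fixes the notation, and Sect.~\ref{sec:model} describes the model. Sect.~\ref{sec:contraction} contains the entire argument, as Theorem~\ref{thm:contraction}. In Sect.~\ref{sec:SDP}, we read off the result of~\cite{tripathi} as Theorem~\ref{thm:main}, and note separately that its hypothesis, as printed, holds only in a degenerate case. We revisit the two examples of~\cite{tripathi} in Sect.~\ref{sec:example} and conclude in Sect.~\ref{sec:conc}.

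\section{Notations and Definitions}\label{sec:notation}

We write $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$ and $\boldsymbol{1}=(1,\ldots,1)^\top$. Inequalities between vectors are understood entrywise, and $\dagger$ is the conjugate transpose. Phases are always represented by real numbers, so that $\theta_i-\theta_j$ is an ordinary difference.

\begin{definition}[Arc in $\mathbb{T}^d$,~\cite{dorfler2011,tripathi}]
For $0<a\le\pi$, the set $\arc_d(a)$ consists of those $\boldsymbol{\theta}\in\mathbb{T}^d$ whose entries fit in one open arc of length $a$, that is, have real representatives with $\theta_i-\theta_j<a$ for all $i,j$.
\end{definition}

In~\cite{tripathi}, this set is also described by requiring all pairwise distances on the circle to be less than $a$. The two descriptions agree for $a\le\pi/2$, which covers every arc in~\cite[Theorem~2]{tripathi}. Indeed, representatives chosen in $(\theta_1-a,\theta_1+a)$ differ by less than $\pi$, so their distances on the line and on the circle coincide.

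\section{Kuramoto Model with Several Harmonics}\label{sec:model}

The model of~\cite{tripathi} consists of $d\ge2$ oscillators governed by
\begin{equation}\label{eq:system}
\dot{\theta}_k=\omega+K\sum_{c=1}^d g(\theta_c-\theta_k),\qquad g(x)=\sum_{l=1}^L\alpha_l\sin(lx+\beta_l),\qquad k=1,\ldots,d,
\end{equation}
where $\omega\in\mathbb{R}$, $K>0$, $\alpha_l>0$ and $\lvert\beta_l\rvert<\pi/2$. The assumption $K>0$ is tacit in~\cite{tripathi} and cannot be dropped; see Remark~\ref{rem:sign}. The vector field is smooth and bounded, so solutions exist for all time, and we regard them as curves in $\mathbb{R}^d$. We say that~\eqref{eq:system} exhibits \textit{local phase synchronization} in $\mathfrak{I}\subset\mathbb{T}^d$ if every difference $\theta_i(t)-\theta_j(t)$ tends to $0$ in $\mathbb{T}$ whenever $\boldsymbol{\theta}(0)\in\mathfrak{I}$.

\section{Contraction of the Model on Arcs}\label{sec:contraction}

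\begin{theorem}\label{thm:contraction}
For system~\eqref{eq:system}, with $K>0$, $\alpha_l>0$ and $\lvert\beta_l\rvert<\pi/2$, let
\begin{equation*}
0<a<a_\ast\vcentcolon=\min_{1\le l\le L}\frac{\pi-2\lvert\beta_l\rvert}{l},\qquad
\lambda\vcentcolon=\frac{2Kd}{\pi}\sum_{l=1}^L l\,\alpha_l\cos\left(\frac{la}{2}+\lvert\beta_l\rvert\right)>0.
\end{equation*}
If $\theta_i(0)-\theta_j(0)<a$ for all $i,j$, then
\begin{equation}\label{eq:decay}
\theta_i(t)-\theta_j(t)<a\,\mathrm{e}^{-\lambda t}\quad\text{for all $i,j$ and all $t\ge0$}.
\end{equation}
In particular, the system exhibits local phase synchronization in $\arc_d(a_\ast)$.
\end{theorem}

\begin{proof}
Put $b(t)=a\,\mathrm{e}^{-\lambda t}$. If~\eqref{eq:decay} fails, there is a first time $t>0$ at which $\theta_i-\theta_j=b$ for some pair $(i,j)$. We evaluate everything at this time. Since $\theta_i-\theta_j$ reaches $b$ from below,
\begin{equation}\label{eq:contact}
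\dot{\theta}_i-\dot{\theta}_j\ge\dot{b}=-\lambda b.
\end{equation}
No difference exceeds $b$, so every $\theta_c$ lies in $[\theta_j,\theta_i]$, and $u_c\vcentcolon=\theta_c-(\theta_i+\theta_j)/2$ satisfies $\lvert u_c\rvert\le b/2\le a/2$. By~\eqref{eq:system} and the sum-to-product formula,
\begin{equation*}
\dot{\theta}_i-\dot{\theta}_j
=-K\sum_{c=1}^d\Bigl[g\bigl(u_c+\tfrac{b}{2}\bigr)-g\bigl(u_c-\tfrac{b}{2}\bigr)\Bigr]
=-2K\sum_{c=1}^d\sum_{l=1}^L\alpha_l\sin\left(\frac{lb}{2}\right)\cos(lu_c+\beta_l).
\end{equation*}
As $la/2+\lvert\beta_l\rvert<\pi/2$, and $\sin x>2x/\pi$ on $(0,\pi/2)$, we have
\begin{equation*}
\sin\left(\frac{lb}{2}\right)>\frac{lb}{\pi},\qquad
\cos(lu_c+\beta_l)\ge\cos\left(\frac{la}{2}+\lvert\beta_l\rvert\right)>0.
\end{equation*}
Hence $\dot{\theta}_i-\dot{\theta}_j<-\lambda b$, contradicting~\eqref{eq:contact}. The last claim follows because each point of $\arc_d(a_\ast)$ lies in $\arc_d(a)$ for some $a<a_\ast$.
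\end{proof}

\begin{remark}\label{rem:general}
The same proof gives~\eqref{eq:decay}, with $\lambda=Kd\gamma$, for any smooth $2\pi$-periodic $g$ and any $K,a,\gamma>0$ such that
\begin{equation}\label{eq:criterion}
g\bigl(u+\tfrac{b}{2}\bigr)-g\bigl(u-\tfrac{b}{2}\bigr)>\gamma\,b\quad\text{whenever }0<b\le a\text{ and }\lvert u\rvert\le b/2.
\end{equation}
\end{remark}

\begin{remark}\label{rem:sign}
For $K\le0$, only the solutions that start synchronized can synchronize. For $K=0$, the phase differences are constant. For $K<0$, a synchronizing solution enters $\arc_d(\varepsilon)$ for every $\varepsilon\in(0,a_\ast)$, and Theorem~\ref{thm:contraction}, applied in reversed time, gives $\boldsymbol{\theta}(0)\in\arc_d(\varepsilon)$.
\end{remark}

\section{Local Synchronization and the SDP Certificates}\label{sec:SDP}

We now recall the hypothesis of~\cite[Theorem~2]{tripathi}, in order to state that theorem in full. In the variables $\varphi_c=\theta_c-\theta_d$, $c=1,\ldots,d-1$, system~\eqref{eq:system} becomes a phase-difference system $\dot{\boldsymbol{\varphi}}=\widetilde{\boldsymbol{F}}(\boldsymbol{\varphi})$. For $\mathbf{n}\in\mathbb{Z}_{\ge0}^{d-1}$, let $z_{\mathbf{n}}(\boldsymbol{\varphi})$ be the column of monomials $\mathrm{e}^{\mathrm{i}\,\mathbf{k}\cdot\boldsymbol{\varphi}}$, $\boldsymbol{0}\le\mathbf{k}\le\mathbf{n}$. A Hermitian matrix $G$ of matching size represents, in degree $\mathbf{n}$, the real trigonometric polynomial $z_{\mathbf{n}}^\dagger\,G\,z_{\mathbf{n}}$.

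Fix an integer $r\ge1$ and $\mathbf{n_v}\in\mathbb{Z}_{\ge0}^{d-1}$ with $\mathbf{n_v}\ge(r-L)\boldsymbol{1}$. A \textit{certificate} for $(r,\mathbf{n_v})$ consists of Hermitian matrices $G_V$, $G_0$ and $G_{pq}$, $1\le p\ne q\le d-1$. They represent polynomials $V$, $S_0$ and $S_{pq}$ in degrees $\mathbf{n_v}$, $\mathbf{n_v}+L\boldsymbol{1}$ and $\mathbf{n_v}+(L-r)\boldsymbol{1}$, respectively. Each of $G_0$, $G_{pq}$ must be positive semidefinite with entries summing to zero, at least one of them must have nullity $1$, and
\begin{equation}\label{eq:certificate}
S_0(\boldsymbol{\varphi})+\sum_{p\ne q}S_{pq}(\boldsymbol{\varphi})\cos\bigl(r(\varphi_p-\varphi_q)\bigr)=-\Grad V(\boldsymbol{\varphi})\cdot\widetilde{\boldsymbol{F}}(\boldsymbol{\varphi}).
\end{equation}
The linear constraints in~\cite[Eq.~(10)]{tripathi} equate the Fourier coefficients of the two sides of~\eqref{eq:certificate}.

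\begin{theorem}[{\cite[Theorem~2]{tripathi}}]\label{thm:main}
If a certificate for $(r,\mathbf{n_v})$ exists, then system~\eqref{eq:system}, with $K>0$, $\alpha_l>0$ and $\lvert\beta_l\rvert<\pi/2$, exhibits local phase synchronization in
\begin{equation*}
\arc_d\left(\min\left\{\frac{\pi}{2r},\ \frac{2}{L}\left(\frac{\pi}{2}-\max_l\lvert\beta_l\rvert\right)\right\}\right).
\end{equation*}
\end{theorem}

\begin{proof}
Since $(\pi-2\max_l\lvert\beta_l\rvert)/L\le a_\ast$, this set is contained in $\arc_d(a_\ast)$. Thus Theorem~\ref{thm:contraction} applies, whether or not a certificate exists.
\end{proof}

The next observation is not needed for the proof. It shows why it matters that the certificate was not used.

\begin{proposition}\label{prop:feasibility}
A certificate for $(r,\mathbf{n_v})$ exists if and only if $d\ge3$ and $\mathbf{n_v}=(r-L)\boldsymbol{1}$. In that case, the zero matrices form one.
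\end{proposition}

\begin{proof}
In the stated case, $G_{12}$ has size $1$. The zero matrix of size $1$ has nullity $1$, so the zero matrices meet all the conditions.

Conversely, take any certificate. By Rolle's theorem, the periodic function $x\mapsto V(x\boldsymbol{1})$ has a critical point $x_0\in(0,2\pi)$. By symmetry, $\widetilde{\boldsymbol{F}}(x_0\boldsymbol{1})$ is a multiple of $\boldsymbol{1}$, so the right side of~\eqref{eq:certificate} vanishes at $x_0\boldsymbol{1}$. All the cosines equal $1$ there, so the nonnegative polynomials $S_0$ and $S_{pq}$ vanish there too. Thus each of the positive semidefinite matrices $G_0$, $G_{pq}$ annihilates the corresponding vector $z_{\mathbf{n}}(x_0\boldsymbol{1})$. It also annihilates $\boldsymbol{1}$, because its entries sum to zero. If $\mathbf{n}\ne\boldsymbol{0}$, these two vectors are independent, since the first has both $1$ and $\mathrm{e}^{\mathrm{i}x_0}\ne1$ among its entries. Nullity $1$ therefore requires $\mathbf{n}=\boldsymbol{0}$. This is possible only for some $G_{pq}$, and it forces $d\ge3$ and $\mathbf{n_v}=(r-L)\boldsymbol{1}$.
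\end{proof}

\section{Examples}\label{sec:example}

We return to the two coupling functions of~\cite[Sect.~6]{tripathi}. For both, numerical feasibility is reported there with $d=3$, $r=1$ and $\mathbf{n_v}=(2,2)$. By Proposition~\ref{prop:feasibility}, the printed conditions have no exact solution for these data; we have not examined the software used in~\cite{tripathi}. The synchronization claimed there is nevertheless correct, and it holds on longer arcs, for every $d\ge2$ and $K>0$.

\begin{example}
Let $g(x)=4\sin(x+\pi/8)$. Theorem~\ref{thm:contraction} gives local phase synchronization in $\arc_d(3\pi/4)$, compared with $\arc_3(\pi/2)$ in~\cite{tripathi}. No longer arc works for all $d$. Indeed, if $\theta_1=\cdots=\theta_{d-1}=\theta_d+x$, then
\begin{equation*}
\dot{x}=-8K\sin\frac{x}{2}\left[d\cos\frac{x}{2}\cos\frac{\pi}{8}-(d-2)\sin\frac{x}{2}\sin\frac{\pi}{8}\right].
\end{equation*}
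For $d\ge3$, this has the equilibrium $x=2\arctan\bigl(\frac{d}{d-2}\cot\frac{\pi}{8}\bigr)$, which tends to $3\pi/4$ as $d\to\infty$.
\end{example}

\begin{example}
Let $g(x)=4\sin(x+\pi/8)+2\sin(2x-\pi/4)$. Theorem~\ref{thm:contraction} gives local phase synchronization in $\arc_d(\pi/4)$, which for $d=3$ is the arc in~\cite{tripathi}. Remark~\ref{rem:general} improves this to $\arc_d(3\pi/4)$. To see this, let $0<b\le a<3\pi/4$, $\lvert u\rvert\le b/2$ and $y=u+\pi/8$. Then $\lvert y\rvert\le a/2+\pi/8<\pi/2$ and
\begin{equation*}
g\bigl(u+\tfrac{b}{2}\bigr)-g\bigl(u-\tfrac{b}{2}\bigr)=8\sin\frac{b}{2}\,\cos y\left[1+2\cos\frac{b}{2}\,\sin y\right].
\end{equation*}
Since $\sin y\ge\sin(\pi/8-b/2)$, the bracket is at least $1+\sin(\pi/8)+\sin(\pi/8-b)\ge\sin(\pi/8)$. Hence~\eqref{eq:criterion} holds with $\gamma=\frac{8}{\pi}\sin\frac{\pi}{8}\cos\left(\frac{a}{2}+\frac{\pi}{8}\right)$.
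\end{example}

\section{Concluding Remarks}\label{sec:conc}

We proved the main theorem of~\cite{tripathi} by comparing the phase differences of~\eqref{eq:system} with one decaying exponential. For positive coupling, positive amplitudes and phase lags in $(-\pi/2,\pi/2)$, this gives exponential phase synchronization in $\arc_d(a_\ast)$ with no certificate (Theorem~\ref{thm:contraction}). The argument relies on identical oscillators and uniform all-to-all coupling. The length $a_\ast$ is the best one valid for all $d$ in the first example, but not in the second, and we have not determined the best length in general.

\end{document}
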